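# A SHORT CONVERGENCE PROOF FOR MULTI-OBJECTIVE META-LEARNING VIA A TRUNCATED WEIGHTED LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SIMOL (Yu et al., 2023) trains a meta-learner on mini-batches of tasks, with task weights supplied by a second network. Its main theorem asserts that an $\epsilon$-Pareto stationary point is reached in $O(1/\epsilon^8)$ iterations. However, the published argument depends on the theory of nonconvex-concave games, and the stated learning rates omit their dependence on $\epsilon$. In this paper, we give an elementary proof consisting of one descent inequality and one truncation. It improves the rate to $O(1/\epsilon^4)$, and needs neither concave weights, a variance bound, nor a first-order approximation. Our learning rates are the stated ones multiplied by $\epsilon^2$ and $\epsilon^6$, so that the weights move more slowly than the model. Such a correction is unavoidable: a three-task example shows that the theorem is false both with the constant rates as printed and with the rates of the game-theoretic result that its proof invokes.

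## 1 INTRODUCTION

A meta-learner shares one parameter among many tasks, and these tasks may pull it in different directions. Yu et al. (2023) therefore treat every task loss as a separate objective. Their algorithm, SIMOL, samples a few tasks per iteration and combines the gradients using a re-weighting network. Their Theorem 4.2, called the *SIMOL theorem* below, asserts convergence to $\epsilon$-Pareto stationarity at the rate $O(1/\epsilon^8)$.

The only argument we know for this theorem is the original one. It combines a minimax exchange, optimality conditions for a nonsmooth improvement function, and a surrogate game built from stop-gradient operators. The rate is then imported from the Moreau-envelope analysis of stochastic gradient descent ascent (GDA) by Lin et al. (2020).

More direct analyses exist for other multi-objective solvers. Chen et al. (2023) and Xiao et al. (2023) update the weights on the simplex, where the weight subproblem is convex. The recent short proof of Chen (2026) solves this subproblem exactly for estimated gradients. However, SIMOL takes a single gradient step on a network, and its subproblem need not be convex. Closest to our approach are Zhou et al. (2022) and Fernando et al. (2023). They track the currently weighted loss, and use bounded function values to control the effect of changing the weights.

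We borrow this potential, and bound the gradients by the losses as in (Khaled & Richtárik, 2020). The resulting recursion has a quadratic term, which we remove by truncating the potential. This is a form of the classical device of stopping at a level set, used for multi-objective methods by Zhang et al. (2025).

This paper makes three contributions: (i) We give a one-page proof of the convergence of SIMOL that invokes no external convergence result. (ii) We obtain both conclusions of the SIMOL theorem, with a better rate and fewer hypotheses on the problem. (iii) We show that its learning rates must be corrected. We do not prove the theorem with the uncorrected rates, because that statement is false.

## 2 BACKGROUND

**Multi-Objective Meta-Learning.** Let $\mathcal T$ be a set of $m$ tasks, and $f_\tau(w)\equiv\mathcal L_\tau(w_\tau^*(w))$ be the loss of task $\tau$ after adaptation from the shared parameter $w\in\mathbb R^n$. The problem is
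$$\min_w\ (f_1(w),\dots,f_m(w)).\tag{1}$$

**Definition 2.1.** *(Global Pareto optimality) $w$ is global Pareto optimal if no $w'$ satisfies $f_\tau(w')\le f_\tau(w)$ for every $\tau$ with at least one strict inequality.*

**Definition 2.2.** *($\epsilon$-Pareto stationarity) (Yu et al., 2023) $w$ is $\epsilon$-Pareto stationary if $\Gamma(w)\le\epsilon$, where*
$$\Gamma(w)\equiv\min\Big\{\Big\|\sum_\tau u_\tau\nabla f_\tau(w)\Big\|:\ u_\tau\ge0,\ \sum_\tau u_\tau=1\Big\}.$$

**SIMOL.** The re-weighting network has parameter $\theta\in\Omega$ and gives task $\tau$ the weight $r_\theta(\tau)$. For $B\subseteq\mathcal T$ and hyper-parameters $\hat\lambda'>0$, $\hat\lambda''\ge0$, let
$$g_B(\theta,w)\equiv\frac1{|B|}\sum_{\tau\in B}r_\theta(\tau)\nabla f_\tau(w),\qquad
\tilde K_B(\theta,w)\equiv-\frac{\|g_B(\theta,w)\|^2}{2\hat\lambda'}-\frac{\hat\lambda''}2\Big(\frac1{|B|}\sum_{\tau\in B}r_\theta(\tau)-1\Big)^2.$$
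Starting from $(\theta^0,w^0)$, iteration $s$ draws a fresh uniform mini-batch $B_s$ of $k\ge1$ tasks and sets
$$w^{s+1}=w^s-\beta g_{B_s}(\theta^s,w^s),\qquad
\theta^{s+1}=\Pi_\Omega\big(\theta^s+\beta'\nabla_\theta\tilde K_{B_s}(\theta^s,w^{s+1})\big).\tag{2}$$
This is Algorithm 1 of Yu et al. (2023), with $\beta'$ multiplying both terms of $\nabla_\theta\tilde K_B$ as in their equation (14).

Three conventions are implicit in that work, and we adopt them throughout.

- The losses are bounded below. Without this, $f_\tau(w)=w$ on $\mathbb R$ has $\Gamma\equiv1$.
- The weights are positive (see their Section 5.1) and continuously differentiable in $\theta$. Appendix C also covers weights that can vanish.
- The domain $\Omega$ is closed, and the Euclidean projection $\Pi_\Omega$ keeps $\theta^s$ in it, as in (Lin et al., 2020).

**The SIMOL Theorem.** Yu et al. (2023) assume that (i) each $f_\tau$ is $L$-smooth and each $r_\theta(\tau)$ is strongly concave in $\theta$; (ii) $\Omega$ is convex and bounded, with diameter $D$; and (iii) the mini-batch $\theta$-gradient of their surrogate game is unbiased, with variance at most $\sigma^2$. They also approximate $f_\tau(w+d)$ to first order in $d$. With
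$$\beta=\Theta\Big(\frac1{D^2\sigma^2(L^2+\sigma^2)}\Big),\qquad\beta'=\Theta\Big(\frac1{L\sigma^2}\Big),\tag{3}$$
they assert that (2) reaches an $\epsilon$-Pareto stationary point at the rate $O(1/\epsilon^8)$. They further assert that a $0$-Pareto stationary point is global Pareto optimal when the losses are $\mu'$-convex, i.e., strongly convex with modulus $\mu'>0$. As in (Lin et al., 2020), convergence concerns a point visited during the run, which need not be the last one.

## 3 SIMOL WITH SLOW RE-WEIGHTING

The rates in (3) do not involve $\epsilon$. One could take them literally. Alternatively, one could restore the factors from the nonconvex-concave theorem of Lin et al. (2020), which has $\beta=O(\epsilon^4)$ and $\beta'=\Theta(\epsilon^2)$. The following Proposition rules out both choices. The example is defined in Appendix A, and proofs are deferred to Appendix B.

**Proposition 3.1.** *There is a problem with $k=m=3$ and bounded losses that satisfies (i), (ii), and (iii) for every $\sigma>0$, and has the following property. Whenever*
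$$0<\beta\le\tfrac1{12}\min\{1,\beta'/\hat\lambda'\},\tag{4}$$
*some initial point in a fixed compact set gives $\Gamma(w^s)>1/2$ for all $s\ge0$.*

The rates (3) satisfy (4) when $\sigma$ is large, and the rates of Lin et al. (2020) satisfy it when $\epsilon$ is small. This does not contradict their theorem. Because of the stop-gradient operators, the two updates of SIMOL need not be descent and ascent on any single function. Note that the initial point depends on the learning rates, so the example refutes a worst-case guarantee and does not describe typical runs.

We thus let $\theta$ be the slow variable. The $w$-update in (2) is then a stochastic gradient step on the slowly changing weighted loss
$$F(\theta,w)\equiv\frac1m\sum_{\tau\in\mathcal T}r_\theta(\tau)f_\tau(w).$$
Adding a constant to a loss affects neither (2) nor Definitions 2.1 and 2.2, so we normalize $f_\tau\ge1$. Under (ii), $\Omega$ is compact. Hence, there are $a,b>0$ with
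$$a\le r_\theta(\tau)\le b,\qquad\|\nabla_\theta r_\theta(\tau)\|\le b\qquad\text{for all }\theta\in\Omega,\ \tau\in\mathcal T.$$
Choosing $u_\tau$ proportional to $r_\theta(\tau)$ in Definition 2.2 gives
$$\|\nabla_wF(\theta,w)\|=\|g_{\mathcal T}(\theta,w)\|\ge a\,\Gamma(w).\tag{5}$$
Since (5) holds for *every* $\theta$, there is no need to show that $\theta^s$ nearly solves a maximization problem. This is why no game theory is required.

## 4 CONVERGENCE ANALYSIS

**Lemma 4.1.** *Let each $f_\tau$ be $L$-smooth, $\Omega$ be convex and bounded, $0<\beta\le1$ and $\beta'\ge0$. Let one iteration of (2) map $(\theta,w)$ to $(\theta^+,w^+)$, and write $F=F(\theta,w)$. Then*
$$\mathbb E\,F(\theta^+,w^+)\le F-a^2\beta\,\Gamma(w)^2+C(\beta^2+\beta'F)F,$$
*where $C$ depends only on $L,a,b,\hat\lambda',\hat\lambda''$.*

The error term is linear in $F$ as long as $F$ stays below a fixed level. Truncating at such a level gives the main result. Write $F_0\equiv F(\theta^0,w^0)$.

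**Theorem 4.2.** *Let each $f_\tau$ be $L$-smooth, and $\Omega$ be convex and bounded. Fix any $c_1,c_2>0$, and run (2) for $S\ge c_1^2$ iterations with $\beta=c_1S^{-1/2}$ and $0\le\beta'\le c_2S^{-3/2}$. For every $H>0$,*
$$\mathbb E\min\Big\{\frac1S\sum_{s<S}\Gamma(w^s)^2,\ H\Big\}\le\frac{F_0\exp(Cc_1^2+Ca^2c_1c_2H)}{a^2c_1\sqrt S}.\tag{6}$$
*In particular, $S=O(1/\epsilon^4)$ iterations suffice for $\mathbb E\min_{s<S}\Gamma(w^s)^2\le\epsilon^2$. If the $f_\tau$ are also strongly convex, every $0$-Pareto stationary point of (1) is global Pareto optimal.*

The hypotheses on the problem are contained in (i) and (ii). One may take $c_1$ and $c_2$ to be the two expressions in (3). With $S=\Theta(1/\epsilon^4)$, the learning rates are then those in (3) multiplied by $\Theta(\epsilon^2)$ and $O(\epsilon^6)$. The bound holds for every batch size, and involves the task set only through $L,a,b$ and $F_0$.

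Theorem 4.2 also covers the output rule of Lin et al. (2020), which returns a uniformly random iterate $\hat w$. By concavity of $\min\{\cdot,H\}$, the left side of (6) is at least $\mathbb E\min\{\Gamma(\hat w)^2,H\}$. Take $H=1$ and $\epsilon\le1$. By Markov's inequality, $\hat w$ is $\epsilon$-Pareto stationary with probability at least $1-\delta$ after $O(1/(\delta^2\epsilon^4))$ iterations. If the losses are $G$-Lipschitz, a condition that Lin et al. (2020) place on their objective, then $H=G^2$ gives $\mathbb E\,\Gamma(\hat w)^2=O(1/\sqrt S)$.

**Corollary 4.2.1.** *Let $w_\tau^*(w)=w-\alpha\nabla\mathcal L_\tau(w)$ be the MAML base learner, and $\Omega$ be convex and bounded. Suppose each $\mathcal L_\tau$ is bounded below, has a bounded and Lipschitz gradient, and has a Lipschitz Hessian. Then the conclusions of Theorem 4.2 hold.*

The original proof additionally takes the losses to be bounded (Yu et al., 2023, Lemma C.10). In that case, no truncation is needed and many more learning rates are allowed.

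**Corollary 4.2.2.** *In the setting of Lemma 4.1, suppose also that $f_\tau\le M$ for all $\tau$. For every $S\ge1$,*
$$\frac1S\sum_{s<S}\mathbb E\,\Gamma(w^s)^2\le\frac{bM}{a^2}\Big(\frac1{\beta S}+C\beta+CbM\frac{\beta'}\beta\Big).$$

Thus, any $\beta\in[\epsilon^6,\epsilon^2]$ with $\beta'\le\epsilon^2\beta$ attains accuracy $O(\epsilon)$ within $O(1/\epsilon^8)$ iterations. The guarantee persists over arbitrarily long runs, so the weights need not stay near their initial values.

Together with Proposition 3.1, this determines which schedules with $\beta\to0$ work for bounded losses. If $\beta'/\beta\to0$, the long-run average of $\mathbb E\,\Gamma(w^s)^2$ tends to zero, uniformly in the initial point. If instead $\beta'/\beta\ge\kappa>0$ along a subsequence, this fails on the toy example whenever $\hat\lambda'\le\kappa/12$.

## 5 CONCLUSION

In this paper, we analyzed SIMOL as stochastic gradient descent on a slowly changing weighted loss. One descent inequality and one truncation give $\epsilon$-Pareto stationarity in $O(1/\epsilon^4)$ iterations. A worst-case guarantee requires the re-weighting network to be the slow variable, which reverses the ordering suggested by GDA. As Theorem 4.2 allows $\beta'=0$, explaining the empirical benefit of re-weighting will need a criterion finer than Pareto stationarity.

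## A TOY EXAMPLE

Let $w=(x,y)\in\mathbb R^2$, and $\Omega$ be the closed unit disc. For $\tau=1,2,3$, put $\phi_\tau=2\pi\tau/3$ and $e_\tau=(\cos\phi_\tau,\sin\phi_\tau)$. Define
$$f_\tau(x,y)=10+8\sin(x+y+\phi_\tau)-\sin y,\qquad r_\theta(\tau)=(2-\|\theta\|^2)\big(1+\tfrac14e_\tau^\top\theta\big).$$
The losses lie in $[1,19]$ and have bounded Hessians. On $\Omega$, we have $r_\theta(\tau)\ge3/4$ and
$$\nabla_\theta^2r_\theta(\tau)=-2\big(1+\tfrac14e_\tau^\top\theta\big)I-\tfrac12(\theta e_\tau^\top+e_\tau\theta^\top)\preceq-\tfrac12I.$$
Hence, (i) and (ii) hold. Every mini-batch is $\mathcal T$, so (iii) holds for all $\sigma>0$. Unlike the non-convergence example of Zhou et al. (2022), this one involves no sampling noise.

## B PROOFS

Sections B.1 and B.2 form the whole proof of the main theorem.

### B.1 PROOF OF LEMMA 4.1

*Proof.* Write $f_B\equiv\frac1{|B|}\sum_{\tau\in B}f_\tau$, and let $\lesssim$ hide factors that depend only on $L,a,b,\hat\lambda',\hat\lambda''$. By $L$-smoothness, for all $v$ and $d$,
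$$f_\tau(v+d)\le f_\tau(v)+\nabla f_\tau(v)^\top d+\tfrac L2\|d\|^2.\tag{7}$$
Taking $d=-\nabla f_\tau(v)/L$ and using $f_\tau\ge0$ gives the first bound below. The second follows from the first, (7), and $\nabla f_\tau(v)^\top d\le\frac1{2L}\|\nabla f_\tau(v)\|^2+\frac L2\|d\|^2$:
$$\|\nabla f_\tau(v)\|^2\le2Lf_\tau(v),\qquad f_\tau(v+d)\le2f_\tau(v)+L\|d\|^2.\tag{8}$$

We first bound the two steps. By (8) and Jensen's inequality, both $g_B(\theta,v)$ and its Jacobian in $\theta$ have norm at most $b\sqrt{2Lf_B(v)}$. Let $B$ be the sampled mini-batch and $d=w^+-w$. As $\Pi_\Omega$ is nonexpansive,
$$\|d\|^2\lesssim\beta^2f_B(w),\qquad
\|\theta^+-\theta\|\le\beta'\Big(\frac{2Lb^2}{\hat\lambda'}f_B(w^+)+\hat\lambda''b(b+1)\Big)\lesssim\beta'f_B(w).\tag{9}$$
The last step uses $f_B(w^+)\le2f_B(w)+L\|d\|^2$, $\beta\le1$ and $f_B\ge1$.

Next, we change one argument of $F$ at a time. Averaging (7) with the weights $r_\theta(\tau)$ gives
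$$F(\theta,w^+)-F(\theta,w)\le g_{\mathcal T}(\theta,w)^\top d+\tfrac{bL}2\|d\|^2.$$
Since $\Omega$ is convex, each weight changes by at most $b\min\{1,\|\theta^+-\theta\|\}$. Hence, by (8),
$$F(\theta^+,w^+)-F(\theta,w^+)\le2b\,\|\theta^+-\theta\|\,f_{\mathcal T}(w)+bL\|d\|^2.$$
Adding these two inequalities and using (9),
$$F(\theta^+,w^+)-F(\theta,w)-g_{\mathcal T}(\theta,w)^\top d\ \lesssim\ \big(\beta^2+\beta'f_{\mathcal T}(w)\big)f_B(w).$$
Finally, take expectations. We have $\mathbb E\,d=-\beta g_{\mathcal T}(\theta,w)$ and $\mathbb Ef_B(w)=f_{\mathcal T}(w)\le F/a$, so the claim follows from (5). $\square$

### B.2 PROOF OF THEOREM 4.2

*Proof.* Let
$$Y_s\equiv F(\theta^s,w^s)+a^2\beta\sum_{t<s}\Gamma(w^t)^2,\qquad A\equiv a^2\beta SH,\qquad q\equiv C(\beta^2+\beta'A).$$
With $\mathbb E_s$ the expectation given $B_0,\dots,B_{s-1}$, we claim that
$$\mathbb E_s\min\{Y_{s+1},A\}\le(1+q)\min\{Y_s,A\}.\tag{10}$$
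If $Y_s\ge A$, this holds because the left side is at most $A$. Otherwise, $F(\theta^s,w^s)\le Y_s<A$, and Lemma 4.1 gives $\mathbb E_sY_{s+1}\le(1+q)Y_s$.

Iterating (10) yields $\mathbb E\min\{Y_S,A\}\le e^{qS}F_0$, where $qS\le Cc_1^2+Ca^2c_1c_2H$. Drop the positive term $F(\theta^S,w^S)$ from $Y_S$, and divide by $a^2\beta S=a^2c_1\sqrt S$. This gives (6). For $H=1+\Gamma(w^0)^2$, both entries of the minimum in (6) are at least $\min_{s<S}\Gamma(w^s)^2$, which gives the rate $O(1/\epsilon^4)$.

The last claim has a standard proof (see, e.g., Tanabe et al., 2019). Let $\Gamma(w)=0$ be attained by $u$. The function $\sum_\tau u_\tau f_\tau$ is strongly convex and has zero gradient at $w$, so $w$ is its unique minimizer. Any $w'$ with $f_\tau(w')\le f_\tau(w)$ for all $\tau$ is also a minimizer. Thus $w'=w$, and no inequality is strict. $\square$

### B.3 PROOFS OF THE COROLLARIES

*Proof.* (of Corollary 4.2.1) Each $f_\tau$ is bounded below, so only smoothness needs checking. The computation is the usual one for MAML (Fallah et al., 2020). Let $\|\nabla\mathcal L_\tau\|\le G$, and let $\ell,\ell'$ be Lipschitz constants of $\nabla\mathcal L_\tau$ and $\nabla^2\mathcal L_\tau$. We have
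$$\nabla f_\tau(w)=\big(I-\alpha\nabla^2\mathcal L_\tau(w)\big)\,\nabla\mathcal L_\tau(w_\tau^*(w)).$$
The first factor has norm at most $1+\alpha\ell$ and is $\alpha\ell'$-Lipschitz. The second has norm at most $G$ and is $\ell(1+\alpha\ell)$-Lipschitz. Hence, $f_\tau$ is $L$-smooth with $L=\ell(1+\alpha\ell)^2+\alpha\ell'G$. $\square$

*Proof.* (of Corollary 4.2.2) Take total expectations in Lemma 4.1 and sum over $s<S$. Use $0\le F\le bM$, and divide by $a^2\beta S$. $\square$

### B.4 PROOF OF PROPOSITION 3.1

*Proof.* In the example of Appendix A, $\nabla f_\tau(x,y)^\top(1,-1)=\cos y$ for every $\tau$. Thus,
$$\Gamma(x,y)\ge|\cos y|/\sqrt2,$$
and it suffices to find a trajectory along which $y$ is a constant $\xi\in(0,\pi/4)$.

Write $\theta=\rho(\cos\psi,\sin\psi)$ and $z=x+y+\psi$. Since $\sum_\tau e^{i\phi_\tau}=\sum_\tau e^{2i\phi_\tau}=0$,
$$F=(2-\rho^2)(10-\sin y+\rho\sin z),\qquad g_{\mathcal T}=(2-\rho^2)\,(\rho\cos z,\ \rho\cos z-\cos y).$$
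The average weight is $2-\rho^2$, so the penalty in $\tilde K_{\mathcal T}$ has zero gradient at $\rho=1$. With $p=\cos z$ and $c=\cos y$, differentiating at $\rho=1$ gives
$$P\equiv-\partial_\rho\tfrac12\|g_{\mathcal T}\|^2=2p^2-3pc+2c^2\ge0,\qquad
Q\equiv-\partial_\psi\tfrac12\|g_{\mathcal T}\|^2=(2p-c)\sin z.$$

Consider a state with
$$\rho=1,\qquad y=\xi,\qquad x+\psi=0.\tag{11}$$
Here $g_{\mathcal T}=(\cos\xi,0)$. The $w$-update therefore keeps $y=\xi$ and decreases $x$ by $\beta\cos\xi$, after which $z=\xi-\beta\cos\xi$. Evaluate $P$ and $Q$ at this point, and put $\gamma=\beta'/\hat\lambda'$. Before projection, the new $\theta$ has radial component $1+\gamma P\ge1$ and tangential component $\gamma Q$. Hence, the $\theta$-update keeps $\rho=1$ and increases $\psi$ by
$$\omega(\xi)\equiv\arctan\frac{\gamma Q}{1+\gamma P}.$$
So (11) is preserved whenever $\omega(\xi)=\beta\cos\xi$. Both sides are continuous in $\xi$, and we compare them at two points.

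At $\xi=0$, we have $Q=-(2\cos\beta-1)\sin\beta<0$, and so $\omega(0)<0<\beta$.

At $\xi=\pi/4$, we have $z\in[\pi/6,\pi/4]$. Thus $c\le p\le1$, $Q\ge c/2$ and $P\le2$. By (4),
$$\tan\omega(\pi/4)\ge\frac{\gamma c}{2+4\gamma}\ge\frac c6\min\{1,\gamma\}\ge2\beta c>\tan(\beta c).$$

By the intermediate value theorem, $\omega(\xi)=\beta\cos\xi$ for some $\xi\in(0,\pi/4)$. Start from $\theta^0=(1,0)$ and $w^0=(0,\xi)$. Then (11) holds at every iteration, and $\Gamma(w^s)\ge\cos\xi/\sqrt2>1/2$. $\square$

## C WEIGHTS THAT CAN VANISH

Theorem 4.2 remains true if the weights are only nonnegative on $\Omega$, provided that they are positive at $\theta^0$. Under the strong concavity in (i), this proviso is automatic unless $\theta^0$ is an extreme point of $\Omega$.

To see the claim, take $a=\frac12\min_\tau r_{\theta^0}(\tau)$, and add $\frac{bA}a\|\theta^s-\theta^0\|$ to $Y_s$ in Section B.2. If $Y_s<A$, then $\|\theta^s-\theta^0\|<a/b$, and so $r_{\theta^s}(\tau)\ge a$ for all $\tau$. Lemma 4.1 uses the lower bound $a$ only at the current $\theta$, and thus still applies. By (9), the added term increases in conditional expectation by at most a constant times $\beta'Af_{\mathcal T}(w^s)\le\beta'AY_s/a$. Hence, (10) holds with a larger $C$, and the rest of the proof is unchanged.
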